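# A Short Proof of the Existence of Weighted Interior-Point Paths in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted central paths in semidefinite programming (SDP) are defined by prescribing a symmetrized product of the primal and dual matrices. For five symmetrizations, Trnovská proved that the defining system has exactly one solution for each parameter $\mu\in(0,\mu_0]$ and each weight in a specified cone. She assumes independent constraint matrices, solvable optimality conditions, and one solution of the system at $\mu_0$. We give a short self-contained proof of this theorem. The centrality equation is solved explicitly for the dual matrix. Existence then follows from one fixed point argument, and uniqueness from the monotonicity of a function of one real variable. Under the same assumptions, the proof gives existence for every positive definite weight, and uniqueness in larger cones for two of the symmetrizations.

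**Keywords:** semidefinite programming, weighted central path, monotone map, fixed point

## 1 INTRODUCTION

Interior point methods solve a semidefinite program by tracing a curve of positive definite matrices towards the optimal set. The standard curve is the central path. Weighted paths are variants of it that can start from non-central, and even infeasible, points. Before such a path can be used, one has to know that its equations determine it.

### 1.1 *The primal and dual problems*

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the inner product $X\bullet Y=tr(XY)$ and the semidefinite order $\succeq$. Let $S^n_{++}$ be the cone of matrices $X\succ0$, and $D^n_{++}$ the set of its diagonal elements. For square matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. We write
$$\operatorname{sym}M=(M+M^T)/2,\qquad X\circ Y=(XY+YX)/2 .$$

Given $A_1,\dots,A_m,C\in S^n$ and $b\in R^m$, put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. The primal and dual problems are
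$$\min\{C\bullet X \mid \mathcal A(X)=b,\ X\succeq0\},\tag{1}$$
$$\max\{b^Ty \mid \mathcal A^*(y)+S=C,\ S\succeq0\}.\tag{2}$$

### 1.2 *The central path*

The following assumptions are numbered as in [13].

(A1) $A_1,\dots,A_m$ are linearly independent.

(A2) Problem (1) has a feasible $X\succ0$, and problem (2) has a feasible $(y,S)$ with $S\succ0$.

(A3) There are feasible solutions $X$ of (1) and $(y,S)$ of (2) with $XS=0$.

Under (A1) and (A2), each $\mu>0$ determines one strictly feasible triple with $XS=\mu I$. These triples form the central path.

### 1.3 *Symmetrizations and weighted paths*

For $X,S\succ0$ write $X=L_XL_X^T$ and $S=U_SU_S^T$, where $L_X$ is lower triangular, $U_S$ is upper triangular, and both have positive diagonal. The five symmetrizations of $XS$ are
$$\begin{gathered}
\Phi_1=X\circ S,\qquad \Phi_2=X^{1/2}SX^{1/2},\qquad \Phi_3=L_X^TSL_X,\\
\Phi_4=X^{1/2}\circ S^{1/2},\qquad \Phi_5=\operatorname{sym}(U_S^TL_X).
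\end{gathered}\tag{3}$$
(The definitions of $\Phi_3$ and $\Phi_5$ printed in [13] each contain a stray transpose. The derivative formulas there refer to the maps above.)

Let $\phi_j(\mu)=\mu$ for $j=1,2,3$ and $\phi_j(\mu)=\sqrt\mu$ for $j=4,5$. Fix $\triangle b\in R^m$ and $\triangle C\in S^n$. The path with weight $W\succ0$ consists of the solutions of
$$\begin{gathered}
\mathcal A(X)=b+\mu\triangle b,\qquad X\succ0,\\
\mathcal A^*(y)+S=C+\mu\triangle C,\qquad S\succ0,\\
\Phi_j(X,S)=\phi_j(\mu)W .
\end{gathered}\tag{4}$$

The admissible weights are described by the cones
$$\mathcal M_\varepsilon=\{W\succ0 \mid \|W-\nu I\|_2<\varepsilon\nu\ \text{ for some }\nu>0\}.$$
The norm here is the spectral one, as in [13, Lemma 4]. The table shows the sets $\mathcal W_j$ used in [13] and the sets $\mathcal V_j\supseteq\mathcal W_j$ used below.

| $j$ | $\mathcal W_j$ | $\mathcal V_j$ |
|---|---|---|
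| 1 | $S^n_{++}$ | $S^n_{++}$ |
| 2 | $\mathcal M_{1/\sqrt2}$ | $\mathcal M_{1/\sqrt2}$ |
| 3 | $\mathcal M_{1/\sqrt2}$ or $D^n_{++}$ | $\mathcal M_{1/\sqrt2}\cup D^n_{++}$ |
| 4 | $\mathcal M_\tau$ | $\mathcal M_{1/4}$ |
| 5 | $\mathcal M_\tau$ | $\mathcal M_{1/3}$ |

Here
$$\tau=\frac{1+\sqrt2-\sqrt{4\sqrt2+2}}{5-4\sqrt{2\sqrt2+1}}=0.1248\ldots$$
The last assumption of [13] is the following.

(A4) The system (4) is solvable for some $\mu=\mu_0>0$ and some $W=W^0\in\mathcal W_j$.

### 1.4 *Motivation and goal*

The main result of Trnovská [13, Theorem 2] states that, under (A1), (A3) and (A4), the system (4) has a unique solution for all $\mu\in(0,\mu_0]$ and $W\in\mathcal W_j$.

There have been two main approaches to results of this kind. Monteiro and Pang [6] and Monteiro and Zanjácomo [9] use the theory of local homeomorphisms and cover nonlinear complementarity problems. Preiss and Stoer [10] use analytic continuation for $\Phi_1$, and [13] carries their method over to all five maps. That proof takes the regularity of the Jacobian from [7, 8, 9, 10] in all cases but one. It then bounds the solutions, excludes limit points on the boundary, and continues a solution along a curve of parameters. For uniqueness it treats $W=I$ separately and continues to that weight and back.

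Other arguments are available in particular cases. Chua [2] treats the Cholesky map with diagonal weights. Chi, Gowda and Tao [1] obtain existence results for the product $X\circ S$ by degree theory. The recent paper [5] needs the case $j=1$ and derives it from an earlier general theorem.

Our goal is a proof for all five maps that works with one fixed $\mu$ and $W$. We observe that the last equation of (4) defines $S$ as a function $\sigma(X)$ on the whole convex cone $S^n_{++}$, and that $\sigma$ behaves like $X^{-1}$. Two bounds on $\sigma$, valid for every weight, give existence. For $W\in\mathcal V_j$ the map $-\sigma$ is strictly monotone, and this gives uniqueness. No continuation is needed, and no regularity result is quoted. Apart from elementary matrix calculus we use only Brouwer's fixed point theorem, and for $W\in\mathcal V_j$ the contraction principle can replace it.

Several ingredients are known. Centers were studied through monotone operators by Shida, Shindoh and Kojima [11]. The fixed point argument, with its truncation to a compact set, is the classical one for variational inequalities [3, 4]. Sign conditions like that of Theorem 1 are the usual way to prove that a Newton system is regular. For $j=1,2,3$ our computations are versions of those behind [12], [7] and [8, 13], respectively, and the regularity results for $j=4,5$ go back to [9]. The simplification comes from eliminating $S$, which lets the sign condition be integrated along a straight segment, and from short direct estimates for $j=4,5$.

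## 2 PRELIMINARIES

We use the inequality $|tr(EMN)|\le\|E\|_2\|M\|\|N\|$. For symmetric $P,Q,M,N$, expanding the products gives
$$(P\circ M)\bullet N=M\bullet(P\circ N),\qquad 2(P\circ M)\bullet(Q\circ N)=tr(PMQN)+tr(QPMN).\tag{5}$$
The first two lemmas are standard.

**Lemma 1** *Let $P\succ0$ and $B\in S^n$. The equation $P\circ Y=B$ has a unique solution $Y\in S^n$, which depends smoothly on $P$. If $aI\preceq B\preceq a'I$, then $aP^{-1}\preceq Y\preceq a'P^{-1}$.*

**Proof.** In an eigenbasis of $P$ the equation reads $(p_i+p_k)Y_{ik}=2B_{ik}$. It is therefore a regular linear system, with coefficients linear in $P$, and its solution is $Y=2\int_0^\infty e^{-tP}Be^{-tP}dt$. This formula preserves the semidefinite order and sends $B=I$ to $P^{-1}$. ■

**Lemma 2**

*a) If $M$ has real eigenvalues, then $tr(M^2)\le\|\operatorname{sym}M\|^2$ and $\|M\|\le\sqrt2\,\|\operatorname{sym}M\|$.*

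*b) If $\operatorname{sym}T\succeq aI$ with $a>0$, then $T^TT\succeq a^2I$. In particular $\|TH\|\ge a\|H\|$ for every matrix $H$.*

**Proof.** a) With $N=M-\operatorname{sym}M$ we have $0\le tr(M^2)=\|\operatorname{sym}M\|^2-\|N\|^2$ and $\|M\|^2=\|\operatorname{sym}M\|^2+\|N\|^2$.

b) For a unit vector $z$ we have $a\le z^TTz\le\|Tz\|$. ■

Part a) applies to triangular matrices. It also applies to the product of a positive definite matrix and a symmetric matrix, since such a product is similar to a symmetric matrix.

The next lemma eliminates $S$. From now on $P=X^{1/2}$ for $j=2,4$ and $P=L_X$ for $j=3,5$, so that $X=PP^T$. Both factors are smooth functions of $X\succ0$.

**Lemma 3** *Fix $j\in\{1,\dots,5\}$ and $W\succ0$. For each $X\succ0$ there is exactly one $S=\sigma(X)\succ0$ with $\Phi_j(X,S)=W$. The map $\sigma$ is smooth, and there are $\alpha,\beta>0$ such that*
$$\sigma(X)\succeq\alpha X^{-1},\qquad X\bullet\sigma(X)\le\beta\qquad\text{for all }X\succ0.\tag{6}$$

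**Proof.** Let $a=\lambda_{min}(W)$. For $j=1$ apply Lemma 1. For $j=2,3$ the solution is $S=P^{-T}WP^{-1}$. In these three cases $S\succeq aX^{-1}$ and $X\bullet S=tr(W)$.

For $j=4$, the matrix $Q=S^{1/2}$ must solve $P\circ Q=W$. By Lemma 1 this equation has a unique solution, which is positive definite. Put $T=QP$.

For $j=5$, the matrix $T=U_S^TP$ must be the unique lower triangular matrix with $\operatorname{sym}T=W$. It does not depend on $X$, and $T_{ii}=W_{ii}>0$. Conversely, for this $T$ the matrix $(TP^{-1})^T$ is upper triangular with positive diagonal, so it is the factor $U_S$ of exactly one $S\succ0$.

In both of these cases $S=P^{-T}T^TTP^{-1}$, where $T$ has real eigenvalues and $\operatorname{sym}T=W$. Lemma 2 gives $S\succeq a^2X^{-1}$ and $X\bullet S=\|T\|^2\le2\|W\|^2$. In all five cases the construction is smooth in $X$. ■

## 3 WEIGHTED CENTRAL PATHS

Let $\mathcal L=\ker\mathcal A$, so that $\mathcal L^\perp$ is the range of $\mathcal A^*$. We first determine the sign of the derivative of $\sigma$. Next we solve the equations that remain after eliminating $S$. The main theorem combines these two steps.

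### 3.1 *Sign of the Fréchet derivative*

**Theorem 1** *Let $W\in\mathcal V_j$ and let $\sigma$ be the map of Lemma 3. Then $D\bullet\sigma'(X)[D]<0$ for all $X\succ0$ and all nonzero $D\in S^n$.*

**Proof.** Put $S=\sigma(X)$, and let a dot denote the derivative in the direction $D$. Thus $\dot X=D\neq0$, and we must show that $\dot X\bullet\dot S<0$.

Multiplying $W$ by a positive number multiplies $\sigma$ by a positive number. So whenever $W\in\mathcal M_\varepsilon$ we may assume
$$W=I+E,\qquad \delta:=\|E\|_2<\varepsilon .$$

*The case $j=1$.* By Lemma 1, $\dot X=X\circ Y$ for some nonzero $Y\in S^n$. Differentiating $X\circ S=W$ gives $X\circ\dot S=-S\circ\dot X$. Hence, by (5),
$$-\dot X\bullet\dot S=Y\bullet(S\circ\dot X)=(X\circ Y)\bullet(S\circ Y)=\tfrac12tr(XYSY)+\tfrac12tr(WY^2)>0 .$$

*The cases $j=2,3,5$.* Here $S=P^{-T}VP^{-1}$ with a constant matrix $V$, namely $V=W$ for $j=2,3$ and $V=T^TT$ for $j=5$. Let $H=P^{-1}\dot P$. This matrix has real eigenvalues, and it is lower triangular for $j=3,5$. We have
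$$\dot X=P(H+H^T)P^T,\qquad \dot S=-P^{-T}(H^TV+VH)P^{-1}.$$
Therefore $Z=\operatorname{sym}H$ is nonzero, and
$$-\tfrac12\dot X\bullet\dot S=2\,tr(VHZ)=tr(H^TVH)+tr(VH^2).\tag{7}$$

If $j=2,3$ and $\delta<1/\sqrt2$, then Lemma 2a gives
$$tr(VHZ)=\|Z\|^2+tr(EHZ)\ge(1-\sqrt2\,\delta)\|Z\|^2>0 .$$

If $j=3$ and $W$ is diagonal, then $tr(H^TVH)>0$ and $tr(VH^2)=\sum_iW_{ii}H_{ii}^2\ge0$.

If $j=5$ and $\delta<1/3$, substitute $T^T=2E+(2I-T)$ in the last term of (7). Since $T$ and $H$ are lower triangular, the right-hand side of (7) becomes
$$\|TH\|^2+2\,tr(E\cdot TH\cdot H)+\sum_i(2-W_{ii})W_{ii}H_{ii}^2 .$$
The sum is nonnegative because $0<W_{ii}<2$. By Lemma 2b, $\|TH\|\ge(1-\delta)\|H\|>0$. So the whole expression is at least $\big(1-\frac{2\delta}{1-\delta}\big)\|TH\|^2>0$.

*The case $j=4$, $\delta<1/4$.* Let $Q=S^{1/2}$. Then $\dot X=2P\circ\dot P$ and $\dot S=2Q\circ\dot Q$. Differentiating $P\circ Q=W$ gives
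$$Z:=Q\circ\dot P=-P\circ\dot Q ,$$
and $Z\ne0$ by Lemma 1, because $\dot P\neq0$. Apply the second identity in (5) to
$$(P\circ\dot P)\bullet(Q\circ\dot Q)=\tfrac14\dot X\bullet\dot S\qquad\text{and}\qquad(Q\circ\dot P)\bullet(P\circ\dot Q)=-\|Z\|^2,$$
and subtract. The terms $tr(P\dot PQ\dot Q)$ and $tr(Q\dot PP\dot Q)$ cancel, by transposition. Since $\frac12(QP-PQ)=E-(PQ-I)$, we obtain
$$\tfrac14\dot X\bullet\dot S=-\|Z\|^2+tr(E\dot P\dot Q)-tr\big((PQ-I)\dot P\dot Q\big).\tag{8}$$
We bound both traces by applying Lemma 2a to $Q\dot P$ and $P\dot Q$, whose symmetric parts are $Z$ and $-Z$.

For the first trace, Lemma 2b with $T=QP$ gives $(1-\delta)\|P^{-1}\dot P\|\le\|Q\dot P\|$. Hence
$$|tr(E\dot P\dot Q)|\le\delta\,\|\dot PP^{-1}\|\,\|P\dot Q\|\le\frac{\delta}{1-\delta}\|Q\dot P\|\,\|P\dot Q\|\le\frac{2\delta}{1-\delta}\|Z\|^2 .$$

The second trace equals $tr(FMN)$, where
$$F=P^{1/2}QP^{1/2}-I,\qquad M=P^{-1/2}\dot PP^{-1/2},\qquad N=P^{1/2}\dot QP^{1/2}.$$
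By Lemma 1, $(1-\delta)P^{-1}\preceq Q\preceq(1+\delta)P^{-1}$. This gives $\|F\|_2\le\delta$. Using the lower bound once for each factor $P^{-1}$, it also gives
$$\|M\|^2=tr(P^{-1}\dot PP^{-1}\dot P)\le\frac{tr(Q\dot PQ\dot P)}{(1-\delta)^2}\le\frac{\|Z\|^2}{(1-\delta)^2}.$$
Finally $\|N\|^2=tr(P\dot QP\dot Q)\le\|Z\|^2$, so $|tr(FMN)|\le\frac{\delta}{1-\delta}\|Z\|^2$. Now (8) yields
$$\tfrac14\dot X\bullet\dot S\le-\Big(1-\frac{3\delta}{1-\delta}\Big)\|Z\|^2<0 .$$
■

### 3.2 *Boundedness and a fixed point*

The next lemma uses only the continuity of $\sigma$ and the bounds (6), so it applies to every weight.

**Lemma 4** *Let $\sigma:S^n_{++}\to S^n_{++}$ be continuous and satisfy (6), and let $\hat X,\hat S\succ0$. Then there is $X\succ0$ with*
$$X-\hat X\in\mathcal L,\qquad \sigma(X)-\hat S\in\mathcal L^\perp.\tag{9}$$

**Proof.** Consider the matrices $X\succ0$ that satisfy
$$\hat S\bullet X+\hat X\bullet\sigma(X)\le\hat X\bullet\hat S+\beta.\tag{10}$$
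By (6), $\hat X$ is one of them, and the left-hand side of (10) is at least
$$\lambda_{min}(\hat S)\,tr(X)+\alpha\lambda_{min}(\hat X)\,tr(X^{-1}).$$
So there is $r>1$ such that (10) implies $r^{-1}I\prec X\prec rI$. The set
$$K=\{X\in\hat X+\mathcal L\mid r^{-1}I\preceq X\preceq rI\}$$
is compact and convex, and it contains $\hat X$. Let $\Pi$ be the nearest-point projection onto $K$.

Brouwer's theorem states that a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point. So there is $X\in K$ with $X=\Pi(X+\sigma(X)-\hat S)$, that is,
$$(\sigma(X)-\hat S)\bullet(Y-X)\le0\qquad\text{for all }Y\in K.\tag{11}$$
Taking $Y=\hat X$ and using $X\bullet\sigma(X)\le\beta$, we get (10). Hence $r^{-1}I\prec X\prec rI$. We may therefore take $Y=X\pm D$ in (11) for every sufficiently small $D\in\mathcal L$, which gives $\sigma(X)-\hat S\in\mathcal L^\perp$. ■

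**Remark.** For $W\in\mathcal V_j$ Brouwer's theorem can be avoided. By Theorem 1 and compactness, there are $0<c<\ell$ with $D\bullet\sigma'(X)[D]\le-c\|D\|^2$ and $\|\sigma'(X)[D]\|\le\ell\|D\|$ for $X\in K$ and $D\in S^n$. With $\eta=c/\ell^2$, the map $X\mapsto\Pi(X+\eta(\sigma(X)-\hat S))$ is then a contraction of $K$ with constant $\sqrt{1-c^2/\ell^2}$. Its fixed point satisfies (11).

### 3.3 *Existence and uniqueness of the weighted path*

We need only the following consequences of (A3) and (A4).

(A3′) There are feasible solutions $X^*$ of (1) and $(y^*,S^*)$ of (2).

(A4′) For some $\mu=\mu_0>0$, the first two lines of (4) have a solution $(X^0,y^0,S^0)$.

Since $\mathcal W_j\subseteq\mathcal V_j$, the next theorem contains [13, Theorem 2].

**Theorem 2** *Assume (A1), (A3′) and (A4′). Let $j\in\{1,\dots,5\}$ and $\mu\in(0,\mu_0]$. Then the system (4) has a solution for every $W\succ0$. If $W\in\mathcal V_j$, the solution is unique.*

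**Proof.** With $\theta=\mu/\mu_0\in(0,1]$, the point
$$(\hat X,\hat y,\hat S)=\theta(X^0,y^0,S^0)+(1-\theta)(X^*,y^*,S^*)$$
satisfies the first two lines of (4), including $\hat X,\hat S\succ0$. Let $\sigma$ be the map of Lemma 3 for the weight $\phi_j(\mu)W$.

The last line of (4) says that $S=\sigma(X)$. The two linear equations then say that $X-\hat X\in\mathcal L$ and $\sigma(X)-\hat S=\mathcal A^*(\hat y-y)$. By (A1), the solutions of (4) thus correspond one-to-one to the solutions $X\succ0$ of (9). Lemma 4 provides such a solution.

Now let $W\in\mathcal V_j$, so that also $\phi_j(\mu)W\in\mathcal V_j$. Suppose that $X_1,X_2\succ0$ are distinct solutions of (9), and put $D=X_2-X_1\in\mathcal L$. The segment between them lies in $S^n_{++}$. By Theorem 1, the function
$$f(t)=D\bullet\sigma(X_1+tD),\qquad 0\le t\le1,$$
is strictly decreasing. But (9) gives $f(0)=D\bullet\hat S=f(1)$, a contradiction. ■

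If (A2) holds and $\triangle b=0$, $\triangle C=0$, then (A3′) holds, and (A4′) holds with every $\mu_0>0$. This gives the feasible version of the result, which contains [13, Corollary 3].

**Corollary 1** *Assume (A1) and (A2). Let $j\in\{1,\dots,5\}$, $\mu>0$ and $W\succ0$. Then the system*
$$\mathcal A(X)=b,\qquad\mathcal A^*(y)+S=C,\qquad\Phi_j(X,S)=\phi_j(\mu)W,\qquad X,S\succ0$$
*has a solution. If $W\in\mathcal V_j$, the solution is unique.*
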